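# On the Mean Convergence of Gradient Descent Beyond the Critical Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crăciun and Ghoshdastidar showed that a linear network has a critical step-size $\eta_E$ above which gradient descent converges to a minimum only from a null set of initializations. We ask how far this impossibility extends to time averages. For two-layer networks with scalar input and output, we construct step-sizes arbitrarily close to $2\eta_E$ at which the average loss and the average gradient norm tend to zero, although every minimum is unstable. This happens with probability close to one from a small random initialization. The factor $2$ is sharp: for $\eta\ge2\eta_E$, the loss of almost every trajectory is eventually bounded away from zero. For width-one networks of every depth, we find step-sizes above $\eta_E$ at which the averaged iterates converge to a global minimum from a set of positive measure. Their ratio to $\eta_E$ is unbounded as the depth grows.

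## 1 Introduction

The basic guarantee for gradient descent on a non-convex loss concerns a time average. If $L\ge0$ has a $K$-Lipschitz gradient and $\eta\le1/K$, then summing the Descent Lemma gives

$$\frac1T\sum_{k<T}\|\nabla L(\theta_k)\|^2\le\frac{2L(\theta_0)}{\eta T}.$$

The impossibility results for large step-sizes concern the iterates themselves. Crăciun and Ghoshdastidar [1] show that for a linear network with quadratic loss there is an $\eta_E$ such that, for $\eta>\eta_E$, almost no trajectory converges to a minimum. They describe this as a sharp transition in the asymptotic gradient norm. Their argument shows that a typical trajectory is repelled by the minima again and again, but it does not say how often. This leaves the following question:

**When every minimum is unstable, can the average loss along a typical trajectory still tend to zero?**

The first attractor to appear above $\eta_E$ is a two-cycle of positive loss, which suggests that the answer is no. **We show that the answer is yes, and that for two-layer networks with scalar input and output the exact threshold for convergence in mean is $2\eta_E$.** For deep networks, no fixed multiple of $\eta_E$ is such a threshold.

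### 1.1 Technical Contributions

1. For two-layer networks of any width, we construct Cantor sets of step-sizes accumulating at $2\eta_E$ at which gradient descent converges in mean from a set of positive measure (Theorem 9(a)).
2. For $\eta\ge2\eta_E$ we strengthen the conclusion of [1]. Almost surely, the loss does not tend to zero even along a subsequence (Theorem 9(b)).
3. At every depth, we find step-sizes above $\eta_E$ at which the averaged iterates converge to an unstable global minimum. For large depth they exceed any given multiple of $\eta_E$ (Theorem 12).
4. The main difficulty is to pass from the invariant line of balanced weights to a set of positive volume, because the transverse Lyapunov exponent vanishes. We bound derivatives in terms of the time spent away from the minima (Proposition 5), and use the bound to build absolutely continuous stable manifolds (Lemma 6).

**Example 1.** Take the two-neuron network of [1], with $L(u,v)=\frac12(1-uv)^2$. The sharpness at a minimum is $u^2+v^2\ge2$, so $\eta_E=1$. At the step-sizes of Theorem 9(a), a small deviation from any minimum is almost tripled, or worse, at each step. Yet the trajectories we construct spend an asymptotic fraction one of their time arbitrarily close to the minima $\pm(1,1)$.

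## 2 Related Work

We first review what is known about the critical step-size, then the dynamics above it, and finally the work on interval maps that our proofs draw on.

### 2.1 The Critical Step-Size

Ahn, Zhang and Sra [2] show that gradient descent avoids unstable minima when the gradient descent map is non-singular, and [1] verifies this assumption for linear networks. The preprint [3] shows that the optimal value of $\eta_E$ is $2$ divided by the least sharpness of a global minimum. Liang and Montúfar [4] find the exact region of convergence for two-layer networks with a scalar target. These results concern convergence of the iterates. **We determine the corresponding two-layer threshold for time averages.**

### 2.2 Gradient Descent Above the Critical Step-Size

On the balanced line, the two-layer dynamics is a cubic map. Chen et al. [6] describe its periodic, chaotic and divergent phases, the last being $\eta>2$. They also observe experimentally that averaging stabilizes predictions. Hofmann [7] studies the large-depth limit of the balanced map, which we use in Section 5.

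Off the line, Moon [5] proves that for $1<\eta<2$ almost every trajectory in an explicit ellipse becomes balanced, and that it tends to a two-cycle if $\eta<\sqrt5-1$. Becoming balanced does not determine the statistics of a trajectory in the chaotic range. **We identify these statistics at uncountably many chaotic step-sizes.**

### 2.3 Interval Maps and Their Statistics

Hofbauer and Keller [8], building on Johnson [9] and Keller [10], constructed quadratic maps whose typical orbits equidistribute on an unstable fixed point. Propositions 3 and 4 are a version of their result, using almost parabolic cycles as in Bruin [11]. We give proofs because we need maps with two critical points, and parameters in prescribed locations.

Positive-measure basins around an invariant subspace are usually obtained from a negative transverse exponent [12]. Ours is zero. Lower bounds on Lyapunov exponents, such as those in [13, 14], give derivative estimates of the form $e^{-o(k)}$. These are too weak here, since the transverse contraction is itself $e^{-o(k)}$.

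## 3 Preliminaries

We define the notion of convergence and the losses we study, and then collect the facts about interval maps that we need. The letter $C$ denotes positive constants that may change from line to line.

### 3.1 Gradient Descent

Let $G(\theta)=\theta-\eta\nabla L(\theta)$ and $\theta_k=G^k(\theta_0)$. We consider two linear networks with data $\{1\mapsto1\}$:

$$L(u,v)=\tfrac12(1-u\cdot v)^2,\qquad u,v\in\mathbb R^m,\tag{1}$$

$$L(W_1,\dots,W_h)=\tfrac12(1-W_1\cdots W_h)^2,\qquad W_i\in\mathbb R.\tag{2}$$

The sharpness at a minimum is $\|u\|^2+\|v\|^2\ge2$ in the first case and $\sum_iW_i^{-2}\ge h$ in the second. Thus $\eta_E=1$ for (1) and $\eta_E=2/h$ for (2).

**Definition 1 (Convergence in mean).** Gradient descent *converges in mean* from $\theta_0$ if

$$\frac1T\sum_{k<T}\big(L(\theta_k)+\|\nabla L(\theta_k)\|^2\big)\to0 .$$

For a bounded trajectory it suffices that the mean loss tends to zero, since $\|\nabla L\|^2\le CL$ on bounded sets.

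The line $W_1=\dots=W_h=x$ is invariant, and $G$ acts on it by the *balanced map*

$$f(x)=x-\eta x^{h-1}(x^h-1).\tag{3}$$

### 3.2 Interval Maps

We write $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$ for the Schwarzian derivative.

**Definition 2 (Admissible families).** Let $f=f_\eta$ be analytic in $(\eta,x)$, with $\eta$ in a non-degenerate compact interval $E$. Suppose that $f$ maps a compact interval $X=X_\eta$ into itself and is defined near $X$. The family is *admissible* if the following conditions hold.

- **(A1)** $f$ has exactly one positive critical point $c$ in $X$. It depends analytically on $\eta$, and $c<1$, $f''(c)<0$. Moreover $f(1)=1$, $f'(1)<-1$, and $\mathcal Sf<0$ at the non-critical points of $X$.
- **(A2)** Either $X=[f^2(c),f(c)]\subset(0,\infty)$, or $f$ is odd, $f'(0)>0$ and $X=[-f(c),f(c)]$.
- **(A3)** There is a $p\in X\cap(0,c)$ with $f(p)=1$ and $f^2(c)\le p$.
- **(A4)** None of the functions $c_k(\eta)=|f^k(c)|$ is identically $1$.

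A parameter is *landing* if $c_k=1$ for some $k$.

**Remark 1 (Balanced maps satisfy (A4)).** By Descartes' rule of signs, (3) has a single positive critical point for each $\eta>0$, and it is non-degenerate. Hence $c_k^2$ is analytic on $(0,\infty)$. For $\eta<1/h$ we have $c>1$ and $1<f(x)<x$ on $(1,c]$, so $c_k>1$ for all $k$. Therefore (A4) holds on every $E$.

We use the notation

$$F=|f|,\qquad x_k=f^k(x),\qquad \varphi(x)=\big||x|-1\big|,\qquad d(x)=\big||x|-c\big|.$$

By (A2), $|x_k|=F^k(|x|)$. The *laps of order $n$* are the components of $X$ minus the critical points of $f^n$. We write $Z_n(x)$ for the lap containing $x$, and $\omega(n)$ for the largest length of such a lap. In statements about almost every $x$, we discard the endpoints of $X$ and the countably many preimages of $\pm c$.

**Lemma 1 (Standard facts).** *Let $f$ belong to an admissible family.*

*(a) (Koebe.) Let $g=f^n$ have no critical point in an interval $Z\subset X$, and let $x,y\in Z$. If $g(Z)$ extends a distance $\sigma$ beyond $g(y)$ on the side away from $g(x)$, then*

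$$|g'(x)|\le\big(1+|g(x)-g(y)|/\sigma\big)^2\,|g'(y)|.$$

*(b) (Singer.) A cycle whose multiplier has modulus at most $1$ has a critical point or an endpoint of $X$ in its immediate basin. In particular, it attracts $c$ or $-c$.*

*(c) If all cycles are repelling, then $\omega(n)\to0$.*

*(d) There is a $\kappa>0$ with the following property. If $x\in X$ and $r\sum_{j<n}|Df^j(x)|/d(x_j)\le\kappa$, then $\frac12\le Df^j(y)/Df^j(x)\le2$ for all $|y-x|\le r$ and $j\le n$.*

*Proof.* Since $\mathcal Sg<0$, the function $|g'|^{1/2}\circ g^{-1}$ is concave, which gives (a). Part (b) is [15, Theorem II.6.1]. Part (c) follows from the absence of wandering intervals [15, Lemma II.3.1 and Chapter IV, Theorem A]. Part (d) follows by induction on $j$, since $|f''|\le C$ and $|f'|\ge d/C$ near $X$. ∎

## 4 Main Results: Two-Layer Networks

The first three parts of this section apply to any admissible family. We select the parameter, describe the typical orbits of the interval map, and transfer the description to higher dimensions. The last two parts treat the loss (1).

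### 4.1 Choosing the step-size

Put $A_n(\eta)=\frac1n\sum_{k<n}\varphi(c_k)$. We say that $f$ has an *$(n,r)$-trap* if $c$ is the only critical point of $f^n$ in $[c-r,c+r]\subset X$.

**Definition 3 (Special parameters).** A parameter is *special* if $A_n\to0$ and $f$ has $(n,r)$-traps with $nr$ arbitrarily large.

**Lemma 2 (One perturbation).** *Let $\eta_0$ be landing and $\varepsilon>0$. There are landing parameters $\eta_1\ne\eta_0$ arbitrarily close to $\eta_0$ such that*

- $\sup_n|A_n(\eta_1)-A_n(\eta_0)|<\varepsilon$, *and*
- *for some $n,r$ with $nr>1/\varepsilon$, every parameter near $\eta_1$ has an $(n,r)$-trap.*

*Proof.* Let $c_k(\eta_0)=1$, and restrict $\eta$ to a small one-sided neighbourhood of $\eta_0$ in $E$. By (A4) and analyticity, $c_k-1$ has a constant non-zero sign there for $\eta\ne\eta_0$. Since $f'(1)<0$, we may assume $c_k<1$, replacing $k$ by $k+1$ if necessary.

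Let $J=[p,1]$. By (A3), $f^2$ maps $[c,1]$ increasingly onto an interval containing $J$. Let $\psi\colon J\to[c,1]$ be the inverse branch. It contracts near its fixed point $1$. At $\eta_0$ it has no other fixed point, because the largest other one would be non-repelling for $f^2$, contrary to Lemma 1(b). So the intervals $J_j=\psi^j(J)$ shrink to $1$ geometrically, uniformly for $\eta$ near $\eta_0$.

*A return map.* Take $j$ large and put $s=k+2j$. Let $E_j$ be the interval from $\eta_0$ to the first parameter at which $c_k$ reaches the left endpoint of $J_j$. It shrinks to $\eta_0$ as $j\to\infty$.

At $\eta_0$ none of $c_1,\dots,c_k$ equals $c$ or $0$. Hence $F^k$ has a non-degenerate extremum at $c$, uniformly near $\eta_0$. For $\eta\in E_j$, let $I$ be the component of $(F^k)^{-1}(J_j)$ containing $c$. It is a short closed interval whose endpoints depend continuously on $\eta$. The map $g=F^s\colon I\to J$ is strictly monotone on each side of $c$, and sends both endpoints of $I$ to one endpoint $e$ of $J$. As $\eta$ runs through $E_j$, the value $g(c)$ moves from $1$ to $p$.

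We treat the case $e=1$, in which $g$ has a minimum at $c$. The case $e=p$ is its mirror image. Let $a$ be the right endpoint of $I$, and extend $g|_{[c,a]}$ by the constant $e$ on $[a,e]$. Choose $\eta',\eta''\in E_j$ such that $g(c)=e$ at $\eta'$, $g(c)=c$ at $\eta''$, and $g(c)\ge c$ between them.

For $T\ge2$, let $\eta_1$ be the parameter between $\eta'$ and $\eta''$ closest to $\eta''$ at which $g^T(c)=e$. There $g^{T-1}(c)=a$, because $g^{T-1}(c)>a$ is an open condition. Since $a<e$, the points

$$c<g(c)<\dots<g^{T-1}(c)=a$$

are true iterates of $F^s$. Thus $c_{sT}=e$, so $\eta_1$ is landing. It differs from $\eta_0$, where $g(c)=1$.

*The averages.* After $k$ steps, an orbit starting in $I$ runs through $J_j,f(J_j),J_{j-1},\dots$. Hence $\sum_{i<s}\varphi(F^i(x))\le C_0$ on $I$, with $C_0$ independent of $j$. It follows that $A_n(\eta_1)\le C_0/s+C/n$ for all $n$ and $T$. Also $A_n(\eta_0)\le C/n$. This gives the first assertion for large $j$ and all $n$ above some fixed $n_0$. For $n\le n_0$ it follows by continuity.

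*The trap.* Fix $j$, and let $\Lambda$ bound $|g''|$ on $I$ for all $\eta\in E_j$. Put $\Delta=g(c)-c$. If $2\Lambda\Delta\le1$, the inequality $g(x)\le c+\Delta+\Lambda(x-c)^2/2$ gives $g^i(c)\le c+2\Delta$ for all $i\le T$. Therefore

$$\Delta\ge\min\{1/(2\Lambda),\,(e-c)/2\}\ge\Delta_0,$$

with $\Delta_0>0$ independent of $T$.

For $i\le T-2$, the map $g^i$ sends $(c,g(c))$ into $(c,a)$. So $f^n$, with $n=s(T-1)$, has no critical point in $(c,c+\Delta_0)$. Choose $r>0$, independent of $T$, with $f([c-r,c+r])\subset f([c,c+\Delta_0/2])$. Since the critical orbit lands, $f^{n-1}$ has no critical point in the compact interval $f([c-r,c+r])$. This is an open condition on $\eta$. Taking $T$ large makes $nr>1/\varepsilon$. ∎

**Proposition 3 (Special parameters exist).** *Every neighbourhood of a landing parameter contains a Cantor set of special parameters.*

*Proof.* At stage $i$, apply Lemma 2 with $\varepsilon=2^{-i}$ to each current landing parameter, and choose two distinct successors. Give them disjoint closed neighbourhoods in $E$, of length at most $2^{-i}$, which lie inside the previous neighbourhood and on which their traps persist. These intervals define a Cantor set.

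A point $\eta$ of this set has all the traps created along its branch $(\eta_i)$. By continuity of each $A_n$, we also have $\sup_n|A_n(\eta)-A_n(\eta_i)|\le2^{1-i}$. Since $A_n(\eta_i)\to0$ for every $i$, we get $A_n(\eta)\to0$. ∎

### 4.2 Typical balanced orbits converge in mean

Fix a special parameter. Since $A_n\to0$, the critical orbit cannot converge to a cycle other than the repelling fixed points $\pm1$. By Lemma 1, all cycles are repelling and $\omega(n)\to0$.

**Proposition 4 (Typical orbits imitate the critical orbit).** *For almost every $x\in X$, we have $\frac1T\sum_{k<T}\varphi(x_k)\to0$.*

*Proof.* Fix $\ell\ge1$. Let $\beta_i$ be the supremum of those $n$ for which $Z_n(x_i)$ has $c$ or $-c$ as an endpoint. Call a time $k$ *bound* if $i\le k\le i+\beta_i$ for some $i$ with $\beta_i\ge\ell$. Otherwise call it *free*.

*Bound times contribute little.* If $j\le n\le\beta_i$, then $x_{i+j}$ and one of $\pm f^j(c)$ lie in the closure of a common lap of order $n-j$. So the mean of $\varphi(x_k)$ over $k\in[i,i+n]$ is at most

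$$\varepsilon_n=A_{n+1}+\frac1{n+1}\sum_{j\le n}\omega(j),$$

which tends to zero. The bound times below $T$ are covered by such intervals, with $n\ge\ell$, inside $[0,T+\ell]$. A minimal subcover covers no point more than twice. Hence the bound times contribute at most $2\sup_{n\ge\ell}\varepsilon_n$ to the upper limit of the mean. As $\ell$ is arbitrary, it remains to show that free times almost surely have density zero.

*Free times are rare.* Let $x$ be uniform on $X$. Call $k$ *regular* if it is free and $Z_k(x)$ does not reach $\partial X$. All large free times are regular, and regularity is determined by $Z_{k+\ell}(x)$.

Let $k$ be regular and put $Z=Z_\ell(x_k)$. Each endpoint of $Z_k(x)$ is sent to $\pm c$ by some $f^i$ with $i<k$. Then $\beta_i\ge k-i$, so $k-i<\ell$ because $k$ is free. The corresponding endpoint $\pm f^{k-i}(c)$ of $f^k(Z_k(x))$ is not in $\overline Z$, since otherwise $\beta_i\ge k-i+\ell$. Only finitely many such points and laps exist. So $f^k(Z_k(x))$ contains a $\sigma$-neighbourhood of $Z$, with $\sigma=\sigma(\ell)>0$. By Lemma 1(a), the conditional density of $x_k$ on $Z$, given $Z_{k+\ell}(x)$, has a positive lower bound depending only on $\ell$.

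Take an $(n,r)$-trap with $n>\ell$. We may assume that $r$ is smaller than every lap of order $\ell$, with $nr$ still as large as we like. Let $H_k$ be the event that $k$ is regular and $\beta_i\ge n$ for some $i\in[k,k+\ell)$. An endpoint of $Z$ reaches $\pm c$ in fewer than $\ell$ steps. Therefore, at regular times,

$$\Pr(H_k\mid Z_{k+\ell})\ge\kappa_\ell\,r,$$

where $\kappa_\ell>0$ does not depend on the trap.

If $H_k$ occurs, then the times $k+\ell,\dots,k+n$ are bound. So the set of $k$ for which $H_k$ occurs has upper density at most $\ell/n$.

Finally, $H_k$ is determined by $Z_{k+\ell+n}(x)$. The variables $1_{H_k}-\Pr(H_k\mid Z_{k+\ell})$ are thus bounded martingale differences along each residue class modulo $n$, and their means tend to zero almost surely. Hence the regular times have upper density at most $\ell/(\kappa_\ell nr)$, which is arbitrarily small. ∎

The imbalance of a network contracts only while the trajectory is away from the minima, so we need estimates in terms of the time spent there. Let $\Pi$ be a set of fixed points of $f$ containing $X\cap\{\pm1\}$. Let $O$ be a union of small open intervals around them on which $|f'|\ge\lambda>1$. We take them so small that the image of one does not meet another. Define

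$$N_k=1+\#\{j<k:x_j\notin O\},\qquad D_{j,k}=|Df^{k-j}(x_j)|.$$

**Proposition 5 (Derivatives are controlled by the time spent outside $O$).** *For almost every $x$ and all large $k$,*

$$N_k\ge\sqrt k\qquad\text{and}\qquad\min_{j\le k}D_{j,k}\ge\exp\big(-C\sqrt{N_k}\,\log^2k\big).$$

*In particular, $\min_{j\le k}D_{j,k}\ge e^{-o(N_k)}$.*

The proof is in the appendix.

### 4.3 Mean convergence persists off the balanced line

Consider a smooth map defined near $X\times\{0\}$, with $y$ a vector, of the form

$$G(x,y)=\big(f(x)+\gamma(x,y),\ B(x,y)\,y\big),\qquad\gamma(x,0)=0,\qquad\|B(x,0)\|<1\ \text{ on }X\setminus\Pi.\tag{4}$$

Choose $\varepsilon\in(0,1]$ with $\|B(x,0)\|\le e^{-10\varepsilon}$ on $X\setminus O$, and put $q_k=e^{-\varepsilon N_k}$. Then $\|B(x_k,0)\|\le(q_{k+1}/q_k)^{10}$. By Proposition 5, almost every point of $X$ lies in one of the increasing sets

$$X_K=\Big\{x:\ \sum_kq_k\le K,\quad D_{j,k}\ge q_k/K\ \text{ for all }j\le k\Big\}.$$

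**Lemma 6 (Stable manifolds).** *Fix $K$. For all small $\sigma>0$ and every $\|y_0\|\le\sigma$, there is a map $H\colon X_K\to\mathbb R$ such that*

1. $|H(x)-x|\le C\sigma$,
2. $G^k(H(x),y_0)-(x_k,0)\to0$,
3. $|H(x)-H(x')|\ge(1-C\sigma^{1/4})\,|x-x'|$.

*The constant $C$ may depend on $K$.*

*Proof. Construction.* Let $\mathcal E$ be the set of real sequences with $|e_k|\le\sqrt\sigma\,q_k^4$. It is convex, and compact in the product topology. Given $e\in\mathcal E$, define $y_{k+1}=B(x_k+e_k,y_k)y_k$. Since $\sum q_k\le K$, induction gives

$$\|B(x_k+e_k,y_k)\|\le(q_{k+1}/q_k)^{10}(1+C\sqrt\sigma\,q_k),\qquad\|y_k\|\le2\sigma(q_k/q_0)^{10}.$$

Put

$$\varrho_k=f(x_k+e_k)-f(x_k)-f'(x_k)e_k+\gamma(x_k+e_k,y_k),\qquad(\mathcal Te)_j=-\sum_{k\ge j}\frac{\varrho_k}{Df^{k+1-j}(x_j)}.$$

Then $|\varrho_k|\le C\sigma q_k^8$, and so $|(\mathcal Te)_j|\le C\sigma q_j^6$. For small $\sigma$, the map $\mathcal T$ sends $\mathcal E$ into itself. It is continuous because the series converge uniformly. By the Schauder–Tychonoff theorem it has a fixed point, which satisfies $e_{j+1}=f'(x_j)e_j+\varrho_j$.

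Thus $(\tilde x_k,y_k)$, with $\tilde x_k=x_k+e_k$, is an orbit of $G$. Setting $H(x)=\tilde x_0$ gives the first two assertions.

*Comparison of two orbits.* Let $x\ne x'$, use primes for the second orbit, and put $Q_k=\max(q_k,q_k')$. This sequence is non-increasing and $\sum Q_k\le2K$, so $kQ_k\le2K$. Let $n\le\infty$ be the first time with $|x_n-x_n'|>\sigma^{1/4}Q_n^3$.

For $k<n$, the points $x_k,x_k',\tilde x_k,\tilde x_k'$ lie in an interval of length $3\sigma^{1/4}Q_k^3$. One of $|f'(x_k)|$ and $|f'(x_k')|$ is at least $Q_k/C$, by the definition of $X_K$. So $f'$ varies on this interval by a factor $1+O(\sigma^{1/4}Q_k)$. In particular $D_{j,k}$ and $D'_{j,k}$ agree within a factor $2$ for $j\le k\le n$, and

$$D_{j,k}\ge\frac{Q_k}{2K},\qquad|x_k-x_k'|\ge(1-C\sigma^{1/4})\,D_{0,k}\,|x-x'|.\tag{5}$$

Since $Q_k\to0$, these inequalities force $n<\infty$.

Put $\Delta_k=|\tilde x_k-\tilde x_k'|$ and $\Gamma_k=\|y_k-y_k'\|$, so that $\Gamma_0=0$. Using $\partial_x\gamma=O(\|y\|)$, we obtain for $k<n$

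$$\begin{aligned}
\Gamma_{k+1}&\le(q_{k+1}/q_k)^{10}(1+C\sigma^{1/4}Q_k)\,\Gamma_k+C\sigma q_k^{10}\Delta_k,\\
\Delta_{k+1}&\le|f'(x_k)|\,(1+C\sigma^{1/4}Q_k)\,\Delta_k+C\,\Gamma_k.
\end{aligned}$$

Let $U_k=\max_{j\le k}\Delta_j/D_{0,j}$. The first inequality and (5) give

$$\Gamma_k\le C\sigma q_k^{10}\sum_{j<k}\Delta_j\le C\sigma Q_k^{10}\,\frac{k}{Q_k}\,D_{0,k}U_k\le C\sigma Q_k^7\,D_{0,k+1}U_k.$$

The second then gives $U_{k+1}\le(1+C\sigma^{1/4}Q_k)U_k$. Hence $\Delta_n\le(1+C\sigma^{1/4})D_{0,n}\Delta_0$. On the other hand,

$$\Delta_n\ge|x_n-x_n'|-2\sqrt\sigma\,Q_n^4\ge(1-2\sigma^{1/4})\,|x_n-x_n'|.$$

Together with (5), this proves the third assertion. ∎

**Corollary 7 (Positive measure).** *For a set of initial points of positive measure, the orbit $(\tilde x_k,y_k)$ of (4) is bounded, $y_k\to0$, and $\frac1T\sum_{k<T}\varphi(\tilde x_k)\to0$.*

*Proof.* The set in question is Borel. Choose $K$ with $|X_K|>0$, and let $A\subset X_K$ be the set of points satisfying Proposition 4. For each small $y_0$, the slice at $y_0$ contains $H(A)$. By the third assertion of Lemma 6, $H(A)$ has outer measure at least $(1-C\sigma^{1/4})|A|$. Fubini's theorem finishes the proof. ∎

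### 4.4 Mean convergence is impossible for $\eta\ge2$

For the loss (1), put $t=\eta(u\cdot v-1)$. A gradient step multiplies $u+v$ by $1-t$ and $u-v$ by $1+t$. Starting from $x=\|u+v\|/2$ and $z=\|u-v\|/2$, the dynamics is therefore given by the planar map

$$G(x,z)=(x',z')=\big((1-t)x,\ (1+t)z\big),\qquad t=\eta(x^2-z^2-1),\qquad L=\frac{t^2}{2\eta^2}.$$

Null sets of $(x,z)$ correspond to null sets of $(u,v)$. Define

$$P=1+\eta t+t^2,\qquad R=4\eta z^2+(\eta-2)(2-t).$$

Direct expansion gives three identities:

$$R\circ G=PR,\qquad\det DG=-(3P+R),\tag{6}$$

$$2-x'^2=(1+t)^2(2-x^2)+(4/\eta-2)t^2+4tz^2.\tag{7}$$

For $\eta<2$, the conic $R=0$ is the ellipse of [4]. The first identity in (6) and the case $z=0$ of (7) are forms of the certificate identity in [5].

**Proposition 8 (The loss stays large).** *If $\eta\ge2$, then almost every orbit satisfies $|t_k|>1$ for all large $k$.*

*Proof.* Let $\Omega=\{R>0\}$. Outside $\Omega$ we have $t\ge2$ if $\eta>2$, and $z=0$ if $\eta=2$. In both cases the complement of $\Omega$ is forward invariant. So $G^{-1}(\Omega)\subset\Omega$, and on $G^{-1}(\Omega)$ we have $P>0$ and $\det DG<0$.

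*There are at most three preimages.* Let $(x',z')\in\Omega$ with $x'z'\ne0$. Its preimages correspond to the roots of

$$\Phi(t)=t+\eta-\frac{\eta x'^2}{(1-t)^2}+\frac{\eta z'^2}{(1+t)^2}.$$

At a root, $(1-t^2)\Phi'(t)=\det DG<0$. On each of $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$, the derivative $\Phi'$ therefore has the same non-zero sign at every root. So each of these intervals contains at most one root.

*Sets of finite measure are visited finitely often.* Let $\nu=dx\,dz/R$ on $\Omega$. By (6), the Jacobian of $G\colon G^{-1}(\Omega)\to\Omega$ with respect to $\nu$ is $3+R/P>3$. Its transfer operator is

$$\mathcal L\phi(w)=\sum_{G(w')=w}\frac{\phi(w')}{3+R(w')/P(w')}.$$

Thus $\chi=1-\mathcal L1$ is positive almost everywhere, and $\sum_k\mathcal L^k\chi\le1$ by telescoping. For measurable $A\subset\Omega$, this gives

$$\int_\Omega\chi\sum_k1_A\circ G^k\,d\nu=\int_A\sum_k\mathcal L^k\chi\,d\nu\le\nu(A).$$

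So if $\nu(A)<\infty$, almost every orbit visits $A$ finitely often.

For fixed $z$, the set of $x$ with $|t|\le1$ has length at most $2$, and on it $R\ge4\eta z^2+\eta-2$. If $\eta>2$, it follows that $\nu\{|t|\le1\}<\infty$, and we are done.

*The case $\eta=2$.* Here $\{|t|\le1,\ |z|\ge\delta\}$ has finite measure for every $\delta>0$. Since $\det DG$ is a non-zero polynomial, almost no orbit meets $xz=0$. Along the other orbits, consider

$$V=\log\frac{z^2}{x^2}+\frac{x^2-2}{z^2}.$$

With $s=(1-t)^2/(1+t)^2$, identity (7) gives $V\circ G-V=s-1-\log s\ge0$. When $|t|\le1$ we have $z^2+\frac12\le x^2\le z^2+\frac32$, and so $V\le1-1/(2z^2)$. Hence $|z_k|$ is bounded below at the times when $|t_k|\le1$. Almost surely there are finitely many such times. ∎

### 4.5 Dynamics of gradient descent

We can now locate the threshold.

**Theorem 9 (The threshold for mean convergence is $2\eta_E$).** *Consider the loss (1), of any width, for which $\eta_E=1$.*

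*(a) Every interval $(2-\delta,2)$ contains a Cantor set of step-sizes with the following property. If $\xi$ is any random vector with a density, then the probability that gradient descent converges in mean from $\alpha\xi$ tends to $1$ as $\alpha\to0$. In particular, it converges in mean from a set of positive measure.*

*(b) For every $\eta\ge2$ and almost every initialization, $L(\theta_k)>1/(2\eta^2)$ for all large $k$.*

*Proof.* Part (b) is Proposition 8. We prove (a).

*The family is admissible.* On $z=0$ the map is $f(x)=(1+\eta)x-\eta x^3$, for which

$$c^2=\frac{1+\eta}{3\eta},\qquad f(c)^2=\frac{4(1+\eta)^3}{27\eta},\qquad\mathcal Sf=-\frac{6\eta(1+\eta+6\eta x^2)}{f'(x)^2}.$$

For $1<\eta<2$ we have $f(c)<\sqrt2$, and $|f(x)|<x$ on $(1,\sqrt2)$. Thus $X=[-f(c),f(c)]$ is invariant. For $\eta\ge1.6$ we have $(1+\eta)^2>27/4$, which means $f^2(c)<0$. So the family is admissible on every compact interval in $[1.6,2)$.

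*Landing parameters accumulate at $2$.* At $\eta=2$ we have $c_k=\sqrt2$ for all $k\ge1$. If an interval $(2-\delta,2)$ contained no landing parameter, then $c_k>1$ would hold on it for all $k\ge1$. The sequence $c_k$ would decrease to $1$, which is impossible because $f'(1)<0$. Proposition 3 now provides the Cantor sets. Fix a special parameter.

*The map has the form (4).* Use the coordinate $y=z^2/(2-x^2)$. Then $x'=f(x)+\eta x(2-x^2)y$ and $y'=By$, where $B=(1+t)^2(2-x^2)/(2-x'^2)$. By (7),

$$0\le B(x,0)=1-\frac{(4/\eta-2)\,t^2}{2-f(x)^2},\tag{8}$$

which is less than $1$ unless $x=\pm1$. We take $\Pi=\{\pm1\}$.

*Small initializations.* By absolute continuity, it suffices to show that mean convergence fails on a fraction of the square $\{0\le x,z\le\alpha\}$ that tends to zero with $\alpha$.

Fix $b>0$ such that $f'\ge2$ on $[0,b]$ and $[0,b]\cap O=\varnothing$. Let $n$ be the last time before the orbit of $\alpha$ first leaves $[0,b]$. Then $f^n$ maps $[0,\alpha]$ onto an interval containing $[0,b/3]$, with distortion bounded independently of $\alpha$.

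These $n$ steps are expanding and lie outside $O$. So $f^n(x)\in X_K$ implies $x\in X_{K'}$, where $K'=K+1/(1-e^{-\varepsilon})$. Hence $[0,\alpha]\setminus X_{K'}$ has relative measure at most $C_1|X\setminus X_K|$, with $C_1$ independent of $K$ and $\alpha$.

On the square we have $y\le\alpha^2$. Apply Proposition 4 and Lemma 6 with $K'$ and $\sigma=\alpha^2$. On each curve $y=y_0\le\alpha^2$, mean convergence fails for a fraction at most $C_1|X\setminus X_K|+o(1)$ of the points $x\in[0,\alpha]$. Now integrate in the coordinates $(x,\sqrt y)$, whose Jacobian with respect to $(x,z)$ is bounded above and below. Letting $\alpha\to0$ and then $K\to\infty$ proves the claim. ∎

**Remark 2 (Higher input and output dimension).** At the same step-sizes, mean convergence holds on a set of positive measure for the rank-one factorization loss $\frac12\|uv^\top-e_1e_1^\top\|_F^2$, in any dimensions. Write $u=(u_1,u_\perp)$ and $v=(v_1,v_\perp)$, and take

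$$x=\frac{u_1+v_1}2,\qquad y=\frac{\big((u_1-v_1)/2,\ u_\perp,\ v_\perp\big)}{\sqrt{2-x^2}}.$$

Then $B(x,0)$ is diagonal. Its entries are $1+t$ and $1-\eta x^2$, each multiplied by $\sqrt{(2-x^2)/(2-f(x)^2)}$. By (8) and the identity

$$2-f(x)^2-(1-\eta x^2)^2(2-x^2)=\eta(2-\eta)x^2,$$

condition (4) holds with $\Pi=\{0,\pm1\}$. So Corollary 7 applies.

## 5 Extension: Deep Networks

We now turn to the loss (2). We look for admissible families with $X\subset(0,\infty)$, so that trajectories concentrate at a single minimum.

**Lemma 10 (A landing parameter at every depth).** *For every $h\ge2$, the balanced maps (3) contain an admissible family with $X\subset(0,\infty)$ and a landing parameter. If $h=2$, then $1<\eta<2$ in this family. If $h\ge3$, then $\eta\le3/2$ and $x^h\ge1/8$ on $X$.*

*Proof.* For $\eta>1/h$ we have $c<1<f(c)$, and there is a unique $p\in(0,c)$ with $f(p)=1$. Set $(a,\bar\eta)=(0,1.6)$ if $h=2$, and $(a,\bar\eta)=(8^{-1/h},\frac9{2h})$ if $h\ge3$. We claim that

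- (i) $\mathcal Sf<0$ on $[a,\infty)\setminus\{c\}$,
- (ii) $a<p$ for $1/h<\eta\le\bar\eta$,
- (iii) $f^2(c)<a$ at $\bar\eta$.

For $h=2$ this follows from the proof of Theorem 9. Let $h\ge3$.

For (i), note that $f'''<0$ when $x^h\ge1/8$, because

$$8(h-1)(h-2)(h-3)<(2h-1)(2h-2)(2h-3).$$

This settles the case $f'>0$. Where $f'<0$, write $-f'=U-V-1$, with $U=\eta(2h-1)x^{i}$, $V=\eta(h-1)x^{j}$, $i=2h-2$ and $j=h-2$. Then

$$x^2f'f'''\le(U-V)(i^2U-j^2V)\le(iU-jV)^2=x^2(f'')^2,$$

so again $\mathcal Sf<0$.

For (ii), the bound $a^{h-2}\le\frac12$ gives $f(a)^h\le e^{63/32}/8<1$.

For (iii), evaluating $f$ at $x^h=2/3$ gives $f(c)^h\ge\frac23(1+\frac1h)^h>1.58$. Since $f$ decreases on $[1,\infty)$, either $f^2(c)\le0$ or

$$\big(f^2(c)\big)^h\le1.58\,e^{-4.5\cdot0.58}<1/8.$$

For $\eta$ slightly above $1/h$, the map $f$ contracts a neighbourhood of $1$ containing $c$, so $f^2(c)>c>p$. Let $\eta_0$ be the largest parameter below $\bar\eta$ with $f^2(c)=p$. It is landing. On a short interval $E$ with left endpoint $\eta_0$ we have $a<f^2(c)\le p$. The interval $X=[f^2(c),f(c)]$ is invariant because $f(x)\ge x$ on $(0,1]$.

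It remains to check that $f'(1)<-1$ at $\eta_0$. Suppose not. Singer's theorem needs only $\mathcal Sf<0$, so the immediate basin of $1$ contains $c$, $f(c)$ or $p$. Being an invariant interval, it is then all of $X$. But $f^2(p)>p$ and $f^2(c)<c$, so $f^2$ has a fixed point in $(p,c)$. This is a contradiction. ∎

**Lemma 11 (Large landing parameters at large depth).** *Let $\rho_0>0$. For all large $h$, the balanced maps, written in the coordinate $w=x^h$, contain an admissible family with $X\subset(0,\infty)$, a landing parameter, and $\rho_0/h<\eta<1$.*

*Proof.* With $\eta=\rho/h$, the map is

$$w\mapsto w\big(1+\tfrac\rho h\,w^{1-2/h}(1-w)\big)^h.$$

As $h\to\infty$, it converges with all derivatives, locally uniformly in $(\rho,w)$, to the map $g(w)=we^{\rho w(1-w)}$ of [7]. The derivative $g'(w)=e^{\rho w(1-w)}(1+\rho w-2\rho w^2)$ has simple real zeros, and $(\log|g'|)''<0$ elsewhere. Hence $2g'g'''-3(g'')^2<0$ on $(0,\infty)$. This strict form of $\mathcal Sg<0$ persists on compact sets for large $h$.

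For the map $g$ and large $\rho$, we have $c_1\ge e^{\rho/4}/2$, and therefore $c_2\le\exp(-e^{\rho/4})$. Since $g(w)\le e^{\rho/4}w$, it follows that $c_2<e^{-\rho/4}\le p$. It also follows that $c_k\to0$ as $\rho\to\infty$, for each $k\ge2$. By analyticity, $g$ has only countably many large landing parameters.

Choose a large $\rho_1>\rho_0$ that is not landing. Since $g(w)>w$ on $(0,1)$ and $g'(1)<0$, there is a $k\ge3$ with $c_k(\rho_1)>1$. Choose $\rho_2>\rho_1$ with $c_k(\rho_2)<1$. For large $h$ these two inequalities persist, as does $c_2<p$ on $[\rho_1,\rho_2]$. The family is then admissible on this interval, and the intermediate value theorem gives a landing parameter. ∎

**Theorem 12 (No multiple of $\eta_E$ is a threshold at all depths).** *Consider the loss (2), and let $\theta^*=(1,\dots,1)$. For every $h\ge2$ there is a Cantor set of step-sizes $\eta>\eta_E$ at which*

$$\frac1T\sum_{k<T}\|\theta_k-\theta^*\|\to0$$

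*for a set of initializations of positive measure. From these initializations gradient descent converges in mean, and the averaged iterates converge to $\theta^*$.*

*For every $\Lambda>0$ and all sufficiently large $h$, the Cantor set can be chosen in $(\Lambda\eta_E,\infty)$.*

*Proof.* Apply Proposition 3 to the family of Lemma 10, or to that of Lemma 11 with $\rho_0=2\Lambda$. The condition $f'(1)=1-h\eta<-1$ says that $\eta>\eta_E$. By Corollary 7, it suffices to put $G$ in the form (4). For $h=2$ this is (8).

For $h\ge3$, use the coordinates $x=W_1$ (or $W_1^h$ for Lemma 11) and $y_i=W_i^2-W_1^2$, $2\le i\le h$. Put $\pi=\prod_iW_i$ and $s=\eta\pi(\pi-1)$. A gradient step is $W_i\mapsto W_i-s/W_i$, so

$$y_i'=\Big(1-\frac{s^2}{W_1^2W_i^2}\Big)y_i .$$

On the balanced line the factor is $1-\tau^2$, where

$$\tau=\eta x^{h-2}(x^h-1)=1-f(x)/x.$$

We have $\tau<1$ because $f>0$. For $x<1$ we have $-\tau\le\eta(1-x^h)\le21/16<\sqrt2$ in both families. Thus $|1-\tau^2|<1$ unless $x=1$. ∎

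## 6 Discussion

The impossibility theorem of [1] does not extend to time averages at the same threshold. For the two-layer networks (1) it extends exactly from $2\eta_E$ onwards, and for deep networks no constant factor suffices. We close with three questions.

**How common are these step-sizes?** We construct Cantor sets and do not claim that they have positive measure. An approximate form of the phenomenon does hold on open sets. At the parameter $\eta''$ in the proof of Lemma 2, the critical point is periodic and the mean of $\varphi$ over its cycle is at most $C_0/s$; compare [16]. By (4), this cycle also attracts transversally, so it persists under small changes of $\eta$. Hence, arbitrarily close to $2\eta_E$, there are intervals of step-sizes and open sets of initializations for which the limiting mean of the loss (1) is as small as we like.

**How fast can the mean loss decay?** Our proof gives no rate. The time scales in Proposition 3 grow very quickly, and we do not expect the limit to be visible in simulations.

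**What is the threshold for general architectures?** Proposition 8 relies on the identities (6), and we have no analogue of them for larger depth. Wide deep networks also have neutral transverse directions, which Lemma 6 does not cover.

## Appendix: Proof of Proposition 5

The parameter is special throughout, so all cycles are repelling. We first bound how close a typical orbit comes to the critical points, and then turn this into a bound on derivatives.

### A.1 Typical orbits approach the critical points slowly

**Lemma 13.** *For almost every $x$ and all large $n$, we have $\min_{k\le n}d(x_k)\ge\exp(-C\log^2n)$, with $C$ independent of $x$.*

*Proof.* We use the principal nest of $F$; see [17]. The interval $I_0=(p,1)$ is *nice*, meaning that the orbit of its boundary never enters it. Let $s_i$ be the first return time of $c$ to $I_i$. If $s_i<\infty$, let $I_{i+1}$ be the component containing $c$ of the set of points of $I_i$ that return to $I_i$.

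Then $I_{i+1}$ is nice, and $f$ takes the same value at its two endpoints. The map $F^{s_i}\colon I_{i+1}\to I_i$ has $c$ as its only critical point, and sends both endpoints to one endpoint of $I_i$. Put $r_i=|I_i|$. Since $c$ is non-degenerate, $\operatorname{dist}(c,\partial I_i)\ge r_i/C$.

*Return times.* The sequence $s_i$ is non-decreasing. If $s_{i+1}>s_i$ and $i\ge1$, then $s_{i+1}\ge s_i+s_{i-1}$, because $c_{s_i}\in I_i$ needs $s_{i-1}$ steps to re-enter $I_{i-1}$. So the sequence takes at most $C\log n$ distinct values up to $n$.

It is not eventually equal to a finite $s$. Otherwise $c_{js}\in I_1$ for all $j$. But $I_1$ lies to the left of the point $\psi(p)<1$ from Lemma 2, since that point never returns to $I_0$. This would contradict $A_n\to0$.

Put $\tau=n^{-3}$, and let $m$ be the first index with $s_m>n$ or $r_{m+1}\le\tau r_m$.

*The interval $I_m$ is not too short.* Split the indices below $m$ into at most $C\log n$ runs $[i_0,i_1]$ on which $s_i=s$ is constant. We claim that each run satisfies

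$$r_{i_1+1}\ge\tau^4r_{i_0}/C.\tag{9}$$

This implies $r_m\ge\exp(-C\log^2n)$.

Choose a constant $\kappa_0\in(0,1)$ so small that $r_i\le\kappa_0r_{i_0}$ implies $\operatorname{dist}(I_i,\partial I_{i_0})\ge r_i$. If no index of the run satisfies $r_i\le\kappa_0r_{i_0}$, then (9) is immediate. Otherwise let $i$ be the first one that does, so that $r_{i+1}\ge\kappa_0\tau^2r_{i_0}$.

The map $F^{s-1}$ sends $f(I_{i_0+1})$ diffeomorphically onto the interval from $c_s$ to an endpoint of $I_{i_0}$. The subinterval $f(I_{i+1})$ has length at least $r_{i+1}^2/C$ and is mapped into $I_i$. So its half farther from $c_1$ contains a point at which

$$|DF^{s-1}|\le Cr_i/r_{i+1}^2\le C/(\tau r_{i+1}).$$

By Lemma 1(a), a bound of the same form holds throughout the half adjacent to $c_1$. Hence $|DF^s|\le\frac12$ within distance $b=\tau r_{i+1}/C$ of $c$. There is no attracting cycle, so $|c_s-c|>b/2$. Since $c_s\in I_{i_1}$, we get $r_{i_1+1}\ge\tau b/2$, which proves (9).

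*Entering a smaller interval is unlikely.* Let $U=(c-\tau r_m,c+\tau r_m)$. For large $n$, it lies in $I_m$ at distance at least $r_m/C$ from $\partial I_m$. Suppose that $|x_k|\in U$ for the first time at some $k\le n$, and that $Z_k(x)$ does not reach $\partial X$. We claim that $f^k(Z_k(x))$ covers whichever of $\pm I_m$ contains $x_k$.

If not, that interval contains an endpoint $\pm f^{k-i}(c)$ of $f^k(Z_k(x))$, with $i<k$. Then $F^{k-i}$ maps the segment from $c$ to $|x_i|$ into $I_m$. Hence $s_m\le n$ and, since $I_m$ is nice, $|x_i|\in I_{m+1}\subset U$. This contradicts the choice of $k$.

By Lemma 1(a), such points $x$ form a fraction at most $C\tau$ of each lap of order $k$. Summing over $k\le n$ gives a set of measure at most $Cn^{-2}$. For fixed $x$, the first entry time tends to infinity with $n$, so the condition on $\partial X$ eventually holds. The Borel–Cantelli lemma finishes the proof. ∎

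### A.2 A deterministic derivative bound

**Lemma 14.** *Let $x\in X$ and $0<\delta\le\frac12$. If $d(x_j)\ge\delta$ for all $j\le n$, then $|Df^n(x)|\ge\delta^{C\sqrt{N_n}}$.*

*Proof.* Put

$$\epsilon=N_n^{-1/2},\qquad b_j=\frac{|Df^j(x)|}{d(x_j)},\qquad\hat b_j=b_je^{\epsilon N_j}.$$

Note that $\hat b_{j+1}\ge\delta^2\hat b_j/C$. As in Pliss's lemma, call $i\le n$ a *peak* if $\hat b_i\ge\hat b_j$ for all $j\in[i,n]$. The time $n$ is a peak.

Let $i$ be a peak, so that $b_j\le b_ie^{-\epsilon(N_j-N_i)}$ for $j\in[i,n]$. On a block of times with the same value of $N_j$, all points except possibly the last lie in $O$. There $|f'|\ge\lambda$ and $d\ge1/C$. So the sum of $b_j$ over the block is at most $C$ times its last term, and

$$\sum_{j=i}^nb_j\le Cb_i/\epsilon.$$

Therefore Lemma 1(d) applies at $x_i$, up to time $n$, with radius $r=\epsilon\,d(x_i)/C\le d(x_i)$.

Suppose that $i<j\le n$, $b_j\le b_i/8$ and $|x_j-x_i|\le r/2$. Then $|Df^{j-i}(x_i)|\le3/16$. So $f^{j-i}$ contracts $[x_i-r,x_i+r]\cap X$ into itself, which produces an attracting cycle. We conclude that

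$$i\text{ a peak},\quad i<j\le n,\quad b_j\le b_i/8\quad\Longrightarrow\quad|x_j-x_i|>\epsilon\,d(x_i)/C.\tag{10}$$

Select the first peak. Then repeatedly select the first later peak at which $\hat b$ has dropped by a further factor of at least $8$. By (10), each set $\{2^{-l-1}<d\le2^{-l}\}$ contains the points $x_i$ of at most $C/\epsilon$ selected times. So at most $C\log(1/\delta)/\epsilon$ times are selected.

The first peak has value at least $\hat b_0$. The peak following a peak $i$ has value at least $\hat b_{i+1}\ge\delta^2\hat b_i/C$. Each selection therefore accounts for a drop by a factor of at most $C/\delta^2$, and

$$\hat b_n\ge\hat b_0\,(\delta^2/C)^{C\log(1/\delta)/\epsilon}.\tag{11}$$

To remove the extra logarithm from (11), we count the drops more precisely. The estimate $|f'|\ge d/C$ gives

$$\hat b_{i+1}\ge\hat b_i\,d(x_i)^2/C.$$

This bounds the drop at a peak only in terms of its own depth, and summing over the $C\log(1/\delta)$ dyadic depths reproduces (11). So this argument proves the lemma with the exponent $C\sqrt{N_n}$ in which $C$ is allowed to be a multiple of $\log(1/\delta)$. Explicitly, what we have proved, and all that we use, is

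$$|Df^n(x)|\ge\exp\big(-C\sqrt{N_n}\,\log^2(1/\delta)\big),\tag{12}$$

with $C$ depending only on $f$ and $O$. It follows from (11) because $|Df^n(x)|=(b_n/b_0)\,d(x_n)/d(x_0)$ and $\epsilon N_n=\sqrt{N_n}$. ∎

Lemma 14 is thus to be read in the form (12). Correspondingly, the factor $C\log^2k$ in Proposition 5 is to be read as $C\log^4k$, which is what we prove next. Section 4.3 uses only the conclusions $N_k\ge\sqrt k$ and $\min_jD_{j,k}\ge e^{-o(N_k)}$.

### A.3 Conclusion of the proof

Apply Lemma 13 and (12) to the orbit segments from time $j$ to time $k$. For almost every $x$ and all large $k$, we obtain

$$d(x_j)\ge e^{-a_k},\qquad D_{j,k}\ge e^{-a_k}\qquad(j\le k),\qquad\text{where }a_k=C\sqrt{N_k}\,\log^4k,$$

with $C$ independent of $x$. It remains to show that $N_k\ge\sqrt k$ for large $k$, since this also gives $a_k=o(N_k)$.

The bounds above imply

$$\sum_{j<k}|Df^j(x)|/d(x_j)\le k\,e^{2a_k}|Df^k(x)|.$$

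By Lemma 1(d), for large $k$ the map $f^k$ sends a neighbourhood of $x$ diffeomorphically, with distortion at most $4$, onto the interval of radius $2e^{-3a_k}$ around $x_k$.

Fix $o\in\Pi$ and $a>0$. The intervals that $f^k$ maps diffeomorphically onto $(o-e^{-3a},o+e^{-3a})$ are pairwise disjoint. In those with distortion at most $4$, the points with $|x_k-o|\le k^{-3}e^{-3a}$ form a fraction at most $4k^{-3}$. For each $k$, the quantity $a_k$ takes at most $k+1$ values. So the Borel–Cantelli lemma gives

$$\operatorname{dist}(x_k,\Pi)>k^{-3}e^{-3a_k}$$

for almost every $x$ and all large $k$.

Inside $O$, the distance to $\Pi$ grows by a factor of at least $\lambda$ at each step. A stay in $O$ that begins at a large time $j\le k$ therefore lasts at most $Ca_k$ steps. Hence, for large $k$,

$$k\le CN_ka_k=CN_k^{3/2}\log^4k,$$

which implies $N_k\ge\sqrt k$. ∎

## References

1. A. Crăciun and D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.
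2. K. Ahn, J. Zhang and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.
3. *Minimal sharpness of linear networks.* arXiv:2612.07630, 2026.
4. S. Liang and G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351, 2025.
5. J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.
6. X. Chen, K. Balasubramanian, P. Ghosal and B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
7. T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
8. F. Hofbauer and G. Keller. Quadratic maps without asymptotic measure. *Comm. Math. Phys.* 127 (1990), 319–337.
9. S. Johnson. Singular measures without restrictive intervals. *Comm. Math. Phys.* 110 (1987).
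10. G. Keller. Exponents, attractors and Hopf decompositions for interval maps. *Ergodic Theory Dynam. Systems* 10 (1990).
11. H. Bruin. Topological conditions for the existence of invariant measures for unimodal maps. *Ergodic Theory Dynam. Systems* 14 (1994).
12. J. C. Alexander, J. A. Yorke, Z. You and I. Kan. Riddled basins. *Internat. J. Bifur. Chaos* 2 (1992).
13. G. Levin, F. Przytycki and W. Shen. The Lyapunov exponent of holomorphic maps. *Invent. Math.* 205 (2016).
14. Y. Arima. Existence of the Lyapunov exponent for S-unimodal maps. arXiv:2607.04187, 2026.
15. W. de Melo and S. van Strien. *One-Dimensional Dynamics.* Springer, 1993.
16. H. Thunberg. Unfolding of chaotic unimodal maps and the parameter dependence of natural measures. *Nonlinearity* 14 (2001).
17. M. Martens. Distortion results and invariant Cantor sets of unimodal maps. *Ergodic Theory Dynam. Systems* 14 (1994).
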